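# Self-Organised Criticality of Conventions among Satisficing Players

Claude

*Autonomous unpublished manuscript*

We ask how far one mistake spreads in a large population that follows the satisficing rule of Sarin and Yi. The $N$ players are matched one pair at a time, trembles do not overlap, switching is proportional to dissatisfaction, and satisficing levels adjust at speed $N^{-\beta}$ with $0<\beta<1/3$. For a strict convention against which all deviations have the same payoff consequences, two explicit inequalities separate three cases. In the first, mistakes die out quickly. In the second, one mistake causes order $N$ miscoordinations with probability bounded away from zero. The third covers an open set of parameters. There, a population that starts in a stable state, with everyone finding deviation unsatisfactory, moves to the edge of instability and stays there for a stretched-exponential number of shocks. Cascades of miscoordination then follow a power law with exponent $3/2$ over a polynomial range of sizes. If valuations put any weight on the past, every convention of a pure coordination game with three or more actions belongs to the third case.

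**Keywords:** Satisficing Behaviour, Convention, Random Matching, Self-Organised Criticality, Branching Process

**JEL Classification:** C72, C73, D83

## Ⅰ. Introduction

A satisficing player, in the sense of Simon (1956), abandons an action when it disappoints her. In a population that follows a convention, this makes mistakes contagious. A player who deviates disappoints her partner, who may try another action and disappoint further partners. Whether the chain dies out depends on how demanding the players are, and that is itself shaped by earlier chains.

The main asymptotic results on satisficing fix the number of players and identify the profiles played most of the time (Karandikar et al., 1998; Cho and Matsui, 2005; Chasparis et al., 2013). Large-population models typically tie aspirations to a population average and study aggregate frequencies (Palomino and Vega-Redondo, 1999; Oechssler, 2002). Sarin and Yi (2020) propose a rule in which the valuation of an action is distinct from the satisficing level. The level falls during dissatisfaction and can rise only through occasional shocks. In a class of coordination games, they show that a randomly matched population of fixed size recovers from a tremble away from an efficient convention once levels are persistent enough. This leaves open how much miscoordination a tremble causes, and where the levels settle, when the population is large.

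In this paper we study these questions when the adjustment speed is $N^{-\beta}$, $0<\beta<1/3$. We consider symmetric games with a strict convention against which all deviations have the same payoff consequences. We keep Sarin and Yi's limit of non-overlapping trembles, match one pair per period, and assume that their cap on the switching probability does not bind.

The key quantity is the reproduction number, the expected number of further deviations that one deviation directly provokes. Our main result concerns conventions for which it exceeds one when players are fully demanding, although a single bad encounter lowers a valuation by less than deviating would. Suppose that it starts below one and that everyone finds deviation unsatisfactory. We show that it rises to one and stays there for a stretched-exponential number of shocks. The convention survives, but cascade sizes follow a power law and their mean, truncated at $N$, is $N^{\beta+o(1)}$.

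This is self-organised criticality in the sense of Bak et al. (1987). In economics it has been studied by Bak et al. (1993) and, partly by simulation, for coordination with local interaction by Arenas et al. (2002). Bouchaud (2024) surveys the subject and discusses how behaviour might hold a reproduction number near one. We know of no earlier derivation of it from a satisficing or aspiration rule.

Section Ⅱ sets out the model. Section Ⅲ gives the three cases, Section Ⅳ applies them to coordination games, and Section Ⅴ lists what remains open. The appendix contains the proofs.

## Ⅱ. The Model

A population of $N$ players plays a symmetric two-player game with actions $0,1,\dots,m$, where $m\ge1$. Action $a$ earns $\pi(a,a')$ against $a'$. Action $0$ is the *convention*, and one play of any other action is a *deviation*. We assume that, for all $a\ne0$,

$$\pi(0,0)-\pi(0,a)=L>0,\qquad \pi(0,0)-\pi(a,0)=M>0 .$$

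Thus a deviation costs its victim $L$ and its author $M$. Payoffs between two deviators are arbitrary. This covers every strict symmetric equilibrium of a symmetric $2\times2$ game and every convention of a pure coordination game. Let $\Pi=\max\pi-\min\pi$.

### 1. Satisficing Behaviour

Each player has an action $a$, a valuation $v$ and a satisficing level $s$, the last two in $[\min\pi,\max\pi]$. Her *dissatisfaction* is $d=(s-v)^+$. In each period one pair is drawn uniformly at random, and the other players do not change. Each member of the pair independently acts as follows.

1. With probability $cd$ she switches to one of the other $m$ actions, chosen uniformly. Whether or not she switches, her level becomes $s-\lambda d$.
2. She plays and receives a payoff $x$. Her valuation becomes $(1-\rho)v+\rho x$ if her action is unchanged, and $x$ otherwise.

Here $\lambda\in(0,1)$, $\rho\in(0,1]$ and $0<c\Pi<1$. This is the rule of Sarin and Yi when their cap on the switching probability does not bind.

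### 2. Trembling Behaviour

As in their analysis, the trembling probability goes to zero first. Shocks therefore arrive one at a time, and the unperturbed process runs to its limit after each. A shock strikes a uniformly chosen player during a match, and is of two equally likely kinds. An *action shock* makes her play a uniformly chosen action. A *level shock* replaces $s$ by $s+\xi(v-s)$, where $\xi$ is an independent draw from a fixed distribution with full support on $[0,1]$.

The population is *at rest* if everyone has action $0$, valuation $\pi(0,0)$ and a level no higher than $\pi(0,0)$. Such a state is described by the vector $\mathbf g$ of *slacks* $g_i=\pi(0,0)-s_i$. At rest, a level shock multiplies one slack by $1-\xi$.

A *mistake* is an action shock that produces a deviation. The unperturbed play that follows is its *cascade*. The *size* $S$ of the cascade is the number of periods that contain a deviation, including the first. If $S<\infty$, the population converges to a new state of rest. We write $P_{\mathbf g}$ and $E_{\mathbf g}$ for probability and expectation given a mistake at $\mathbf g$. Since $S=\infty$ has positive probability, we truncate $S$ at $N$ when taking means.

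### 3. The Reproduction Number

Ignore changes in the level for a moment. A player at rest with slack $g<M$ who meets one deviation eventually leaves the convention with probability

$$H(g)=1-\prod_{k\ge0}\Big[1-c\big(\rho(1-\rho)^kL-g\big)^+\Big].$$

She then returns with probability $c(M-g)/m$ per match. Accordingly, define

$$r(g)=\frac{mH(g)}{c(M-g)},\qquad R(\mathbf g)=\frac1N\sum_i r(g_i),\qquad R_0=r(0).$$

We call $R(\mathbf g)$ the *reproduction number*.

**Definition 1** The convention is *quiet* if $R_0<1$, *explosive* if $\rho L>M$, and *critical* if $R_0>1$ and $\rho L<M$.

Since $R_0\ge m\rho L/M$, these cases are disjoint, and they omit only the boundaries $R_0=1$ and $\rho L=M$.

## Ⅲ. Cascades in Large Populations

In Propositions 1 and 3 we fix

$$0<\beta<\tfrac13,\qquad 0<\gamma<\min\Big\{\frac\beta2,\frac{1-3\beta}6\Big\},\qquad 0\le\bar g<M,$$

and put $\lambda=N^{-\beta}$ and $T=\lfloor\exp(N^{\gamma/2})\rfloor$. The population starts at rest with every slack at most $\bar g$. Limits are taken as $N\to\infty$ and are uniform over the permitted initial states.

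### 1. Quiet and Explosive Conventions

**Proposition 1** *Suppose the convention is quiet. There is a constant $C$ such that, with probability tending to one, the population returns to rest after each of the first $T$ shocks, and each resulting state satisfies*

$$E_{\mathbf g}[S\wedge N]\le C,\qquad P_{\mathbf g}(S>n)\le Ce^{-n/C}\quad\text{for } n\le N^\gamma .$$

**Proposition 2** *Suppose the convention is explosive. There is $p>0$ such that $P_{\mathbf g}(S>pN)\ge p$ for all large $N$, all $\lambda\in(0,1)$, and all states of rest with every slack at most $M$.*

In the quiet case even fully demanding players do not sustain a cascade. In the explosive case, a player who finds deviation unsatisfactory is even more dissatisfied just after being its victim, so no distribution of slack in $[0,M]$ stabilises the convention. Stability conditions of a related kind arise under sampling dynamics (Arigapudi et al., 2023), where the players' sensitivity is exogenous.

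### 2. Critical Conventions

In the remaining case some distributions of slack are stable and others are not. The population selects the boundary between them.

**Proposition 3** *Suppose the convention is critical and the initial state has $R\le1-\eta$ for a fixed $\eta>0$. There is a constant $C$ such that the following holds with probability tending to one. None of the first $T$ shocks causes a cascade larger than $N^{2\beta+\gamma}$, and for every $t$ with $CN\le t\le T$ the state $\mathbf g$ after $t$ shocks satisfies:*

*(i)* $\;|R(\mathbf g)-1|\le C\lambda\log N$;

*(ii)* $\;\dfrac1{C\lambda\log N}\le E_{\mathbf g}[S\wedge N]\le\dfrac C\lambda$;

*(iii) there is $\kappa=\kappa_N(\mathbf g)\in[1/C,C]$ such that, for all $n\ge1$,*

$$\big|n^{3/2}P_{\mathbf g}(S=n)-\kappa\big|\le C\Big(n^{-1/2}+n\lambda^2\log^2N+\frac{n^3}N\Big);$$

*(iv)* $\;P_{\mathbf g}(S>n)\le Ce^{-\lambda^2n/C}$ *for $n\le N^{2\beta+\gamma}$.*

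The initial condition holds, for example, if all slacks lie in $[\rho L,\bar g]$. By (iii),

$$P_{\mathbf g}(S=n)\sim\kappa\, n^{-3/2}\qquad\text{for }1\ll n\ll\min\{(\lambda\log N)^{-2},N^{1/3}\}.$$

For $\beta\le1/6$ this range reaches the cutoff $\lambda^{-2}$ in (iv), up to logarithms. By (i) and $R_0>1$, a positive fraction of players keep their levels a fixed distance below the payoff of the convention. By (ii), persistence is costly: slower adjustment makes the average mistake spread further.

The proof balances two forces. A level shock raises $NR$ by an amount of order one. A cascade lowers it by roughly $\lambda S$, and the mean of $S$ is of order $1/(1-R)$. The forces cancel when $1-R$ is roughly of order $\lambda$.

Two points need care. First, lowering a player's level makes her less likely to leave the convention but also slower to return. The condition $\rho L<M$ makes the first effect dominate. Second, $R$ neglects terms as large as the distance from criticality. We therefore work with an exact version of it, and show that this version stays below one.

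Branching processes that tune their own mean were introduced by Zapperi et al. (1995). Depletion with slow recovery is the mechanism in Drossel and Schwabl (1992), Pruessner and Jensen (2002) and Levina et al. (2007). The closest rigorous result is that of Ráth and Tóth (2009) for mean-field forest fires. There a fire destroys a whole cluster, whereas here a cascade changes each participant only slightly.

As in those models, we need a separation of scales, and a finite population is slightly subcritical. Bonachela and Muñoz (2009) stress this qualification. For the Pruessner–Jensen model they report a critical loading of order $N^{1/3}$ and a cutoff of order $N^{2/3}$, which correspond to our excluded endpoint $\beta=1/3$.

## Ⅳ. Coordination Games

A *pure coordination game* has positive payoffs on the diagonal and zero elsewhere. In a *Stag Hunt*, stag earns $1$ against stag and $0$ against hare. Hare earns $w\in(0,1)$ against stag and a payoff in $(0,w]$ against hare.

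**Proposition 4** *Let $\rho<1$.*

*(i) In a pure coordination game, every convention is quiet if there are two actions and critical if there are three or more.*

*(ii) In a Stag Hunt, put $w_0=1-H(0)/c$, so that $0<w_0\le c/2$. The stag convention is quiet if $w<w_0$, critical if $w_0<w<1-\rho$, and explosive if $w>1-\rho$.*

Part (i) does not depend on the diagonal payoffs, so it applies to efficient and inefficient conventions alike. A third action matters because a searching player can then waste time among the wrong alternatives.

Sarin and Yi's use of an averaged valuation is essential for both parts. If $\rho=1$, so that the last payoff is compared directly with the level, pure coordination games lie on the boundary $\rho L=M$. With two actions we then have $R_0=L/M$, and the critical case is empty.

## Ⅴ. Conclusion

Levels that fall with disappointment and recover through shocks can regulate a population's sensitivity to mistakes. For critical conventions, and from a stable start, they hold it where one deviation provokes one more on average. Most mistakes are then contained quickly, while a few spread very far.

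Our results cover $\exp(N^{\gamma/2})$ shocks and do not identify the invariant distribution. We have not treated unstable initial states in the critical case, the boundary cases, $\beta\ge1/3$, or deviations with different values of $L$ and $M$. Nor have we determined where play settles after an explosive cascade.

## Appendix

Normalise $\pi(0,0)=0$ and call $u=-v$ the *shortfall*, so that $d=(u-g)^+$. The letters $b$ and $C$ denote positive constants that may change from line to line and do not depend on $N$ or the state. We take $N$ large. Put $\ell=\lceil N^\gamma\rceil$ and $n_*=\lceil N^{2\beta+\gamma}\rceil$. Then

$$n_*\le2\ell\lambda^{-2},\qquad \lambda\ell^2\to0,\qquad \frac{\ell^6}{N\lambda^3}\to0. \tag{1}$$

Lemmas 1–5 assume $\rho L<M$. For them we may suppose $\bar g\ge\rho L$, and we fix $\bar g<g^*<g^{**}<M$.

A *script* for a player is a random realisation of her future actions and states, supposing that no shocks occur and all her future partners play $0$. Let $K$ be the number of deviations in it.

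**Lemma 1** *A script that starts with slack in $[0,g^{**}]$ raises the slack by at most $C\lambda(1+K)$, and $P(K\ge n)\le Ce^{-bn}$ for $n\le\ell$.*

*Proof.* While the player keeps action $0$, her shortfall is multiplied by $1-\rho$ at each match. Her total dissatisfaction in this phase is therefore at most $\Pi/\rho$. After a switch to $0$ her shortfall is zero and she is satisfied for ever. There are at most $K+1$ other decisions, each with $d\le\Pi$. This gives the first claim.

During her first $\ell$ deviations her slack is at most $g^{**}+C\lambda\ell$, and her shortfall equals $M$ or approaches it geometrically. After a bounded number of deviations, each decision thus returns her to $0$ with probability at least $c(M-g^{**})/(2m)$. ∎

A player at rest who meets one deviation has action $0$ and shortfall $\rho L$. Let $r_N(g)=E[K\wedge\ell]$ for a script drawn from this state with slack $g$.

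**Lemma 2** *The function $r_N$ is continuous on $[0,g^{**}]$, and*

*(a)* $|r_N(g)-r(g)|\le C\lambda\log N$;

*(b)* $r_N(g)\le C(\rho L-g)^+$;

*(c)* $-C\log N\le r_N'(g)\le-b$ *at all but finitely many $g\in(0,\rho L)$.*

*Proof.* For $g\ge\rho L$ both functions vanish. Let $g<\rho L$, and number the player's decisions $k=0,1,\dots$. If she has not yet switched, her shortfall at decision $k$ is $u_k=\rho(1-\rho)^kL$. Her slack $\tilde g_k$ and switching probability $y_k$ satisfy

$$\tilde g_0=g,\qquad y_k=c(u_k-\tilde g_k)^+,\qquad \tilde g_{k+1}=\tilde g_k+\lambda y_k/c .$$

Hence

$$y_{k+1}\le(1-\rho)y_k,\quad y_k\le\rho,\quad \sum_ky_k\le\frac{y_0}\rho\le cL<1,\quad 0\le\tilde g_k-g\le\lambda L. \tag{2}$$

Because $\tilde g_1\ge\lambda\rho L$, the number $\nu$ of positive $y_k$ lies between $1$ and $C\log N$.

She leaves at decision $k$ with probability $p_k=y_k\prod_{j<k}(1-y_j)$. From then until she returns, her shortfall is $M$ and her dissatisfaction is multiplied by $1-\lambda$ at each decision. A switch leads back to $0$ with probability $1/m$. Therefore

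$$r_N(g)=\sum_{k<\nu}p_k\,\Phi(M-\tilde g_{k+1}),\qquad \Phi(x)=\sum_{n=0}^{\ell-1}\prod_{j<n}\Big(1-\frac{c(1-\lambda)^jx}m\Big).$$

For $x\in[M-\rho L,M]$, the $n$th term of $\Phi$ and its derivative differ from those of $(1-cx/m)^n$ by at most $C\lambda n^3e^{-bn}$. So

$$\Phi(x)=\frac m{cx}+O(\lambda),\qquad \Phi'(x)=-\frac m{cx^2}+O(\lambda).$$

Put $H_N=\sum_kp_k=1-\prod_k(1-y_k)$. Then $|H_N-H|\le c\sum_k\min\{\lambda L,u_k\}\le C\lambda\log N$, which gives (a). The bound $H_N\le y_0/\rho$ gives (b). Continuity follows from the formula for $r_N$ and (b).

For (c), note that $\nu$ is nonincreasing in $g$. Inside each interval on which it is constant, $y_k'=-c(1-\lambda)^k$ for $k<\nu$. Let

$$B=\sum_{k<\nu}\prod_{j\ne k}(1-y_j)\in[(1-cL)\nu,\ \nu].$$

Then $H_N'=-cB+o(\nu)$ and $\sum_k|p_k'|\le c\sum_{k<\nu}(1+ky_k)\le C\nu$. By (2), $y_k\le(1-\rho)^ky_0\le y_0\prod_{j<k}(1-y_j)$. It follows that

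$$H_N=\sum_{k<\nu}y_k\prod_{j>k}(1-y_j)\le y_0B=c(\rho L-g)B .$$

Differentiating the formula for $r_N$ now gives, uniformly in $g$,

$$r_N'(g)=\frac{mH_N'}{c(M-g)}+\frac{mH_N}{c(M-g)^2}+o(\nu)\le-\frac{mB\,(M-\rho L)}{(M-g)^2}+o(\nu).$$

The right side is at most $-b$, and the middle expression is at least $-C\nu$. ∎

**Construction of a cascade** Give the player who makes the mistake a script that begins with it. Whenever a player meets a deviation, discard her script, if she has one, and draw a new script from her new state. Otherwise players follow their scripts, and players without one remain at rest. Since matching is independent of the scripts, this produces the correct law.

Call a period that contains a deviation a *step*. Suppose $j<N$ players have a deviation as their next action. Given that the period is a step, the pair is uniform among the $j(N-(j+1)/2)$ pairs that contain one of them. Two facts follow.

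- Each player without a script is the partner with probability at least $1/N$.
- Each player receives a new script with probability at most $2/N$.

The first fact permits the following coupling. Independently for each $n$, draw a uniform player $J_n$ and a script from action $0$, shortfall $\rho L$ and her slack before the mistake. If $J_n$ has no script yet, she is the partner at step $n$ and receives this script. Otherwise there is a *clash*, and the step is drawn from the residual distribution. At most $n$ players have scripts before step $n$, so a clash has conditional probability at most $n/N$.

Count at most $\ell$ deviations in each script. Let $K_n$ be the count for the script drawn with $J_n$, and let $Z_n$ be the number of counted deviations outstanding in current scripts after step $n$. The $K_n$ are i.i.d., independent of $Z_0$, and have mean

$$R_N=\frac1N\sum_ir_N(g_i)=:1-\delta .$$

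Without a clash, $Z_n-Z_{n-1}=K_n-1$. In all cases $|Z_n-Z_{n-1}|\le2\ell$.

The cascade is *cut* if a script with $K\ge\ell$ is drawn, a player receives more than $\ell$ scripts, or step $n_*$ is reached. Let $\hat S$ be the first $n\ge0$ at which the cascade is cut or $Z_n=0$. Without a cut, $S=\hat S$.

Given $\theta>0$, call a state of rest *regular* if $\max_ig_i\le g^*$ and $\delta\ge\theta\lambda$. From a regular state, slacks up to step $\hat S$ are at most $g^*+C\lambda\ell^2<g^{**}$, so Lemma 1 applies to every script drawn. The same bound holds for the final slacks of an uncut cascade.

In the next two lemmas only $b_\theta$ and the required size of $N$ depend on $\theta$.

**Lemma 3** *After a mistake at a regular state:*

*(a) $P(\hat S\ge n)\le Ce^{-b\delta^2n}$, and $P(\mathrm{cut})\le e^{-b_\theta\ell}$.*

*(b) $b/\delta\le E\hat S\le C/\delta$.*

*(c) Let $\Delta$ be the resulting fall in $NR_N$, with $\Delta=0$ if the cascade is cut. Then $0\le\Delta\le\Gamma:=\ell^{5/2}/\lambda$ and $E\Delta\le C\lambda\log N/\delta$. If $\delta\le1/2$, then also $E\Delta\ge b\lambda/\delta$.*

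*Proof.* (a) Let $Y_n$ be the number of counted deviations in the scripts issued at step $n$, minus one. Then $Z_n-Z_{n-1}\le Y_n$ and $Y_n\ge-1$. Conditionally on the past, $Y_n$ has a uniform exponential tail by Lemma 1, and its mean is at most $-\delta+Cn_*/N\le-\delta/2$. For small $z\ge0$, the conditional mean of $e^{zY_n}$ is therefore at most $\exp(-z\delta/2+Cz^2)$.

Take $z$ to be a small multiple of $\delta$. Then $\exp(zZ_n+b\delta^2n)$, stopped at $\hat S$, is a supermartingale with initial mean at most $C$. Since $Z_n\ge0$, the tail bound follows. The three kinds of cut have probabilities at most

$$C n_*e^{-b\ell},\qquad N(2n_*/N)^\ell,\qquad Ce^{-b\theta^2N^\gamma}.$$

(b) By (1), the conditional mean of $Z_n-Z_{n-1}$ is $-\delta+O(\ell n_*/N)=-\delta(1+o(1))$. Also $1\le EZ_0\le C$ and $EZ_{\hat S}\le C\ell n_*P(\mathrm{cut})=o(1)$. Apply optional stopping at the bounded time $\hat S$.

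(c) Slacks do not fall during a cascade, so $\Delta\ge0$. By Lemmas 1 and 2,

$$\Delta\le C\lambda\log N\sum_{\text{scripts}}(1+K\wedge\ell).$$

At most $1+2\hat S$ scripts are issued. This gives $\Delta\le C\lambda\ell n_*\log N\le\Gamma$ and $E\Delta\le C\lambda\log N\,(1+E\hat S)$.

For the lower bound, consider a step without a clash, with partner $i$. At her next match her slack rises by $\lambda(\rho L-g_i)^+$, whoever she then meets. By Lemma 2(b) and (c), this lowers $r_N(g_i)$ by at least $b\lambda r_N(g_i)$. These partners are distinct. At each step, the conditional mean of $r_N(g_{J_n})\mathbf 1\{\text{no clash}\}$ is at least $R_N-Cn_*/N\ge1/3$. Hence

$$E\Delta\ge b\lambda\big(E\hat S/3-Cn_*P(\mathrm{cut})\big),$$

and (a) and (b) complete the proof. ∎

**Lemma 4** *At a regular state with $\delta\le1/2$, there is $\kappa\in[1/C,C]$ such that, for all $n\ge1$,*

$$|n^{3/2}P(S=n)-\kappa|\le C(n^{-1/2}+n\delta^2+n^3/N).$$

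*Proof.* Let $W_n=K_1+\dots+K_n$, and let $S^*$ be the first zero of $Z_0+W_n-n$. It is finite almost surely because $\delta>0$. The hitting time theorem (Otter, 1949; Dwass, 1969) concerns a walk with i.i.d. integer increments at least $-1$, started at $j\ge1$. It states that the probability of first reaching zero at time $n$ is $j/n$ times the probability of being at zero at time $n$. Thus

$$P(S^*=n)=\sum_jP(Z_0=j)\,\frac jn\,P(W_n=n-j). \tag{3}$$

We have $P(K_1=0)\ge1-cL$. A player who leaves returns after one deviation with probability at least $b$, so $P(K_1=1)\ge bR_N\ge b/2$. By Lemma 1, $EK_1^3\le C$. In particular the variance $\sigma^2$ of $K_1$ lies in $[b,C]$. With $\varphi$ the standard normal density, the local limit theorem (Petrov, 1975, Chapter VII) gives

$$P(W_n=n-j)=\frac1{\sigma\sqrt n}\,\varphi\Big(\frac{n\delta-j}{\sigma\sqrt n}\Big)+O(1/n). \tag{4}$$

The error is uniform in $j$, $N$ and the state. Indeed, on the interval of Fourier inversion, the characteristic function $\psi$ of $K_1-R_N$ satisfies $|\psi(t)|\le e^{-bt^2}$ and $|\psi(t)-e^{-\sigma^2t^2/2}|\le C|t|^3$. The $n$th powers therefore differ by at most $Cn|t|^3e^{-b(n-1)t^2}$, whose integral is $O(1/n)$.

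Insert (4) in (3) and use $EZ_0^3\le C$. With $\kappa=\varphi(0)EZ_0/\sigma$, we obtain

$$|n^{3/2}P(S^*=n)-\kappa|\le C(n^{-1/2}+n\delta^2),\qquad P(S^*=n)\le Cn^{-3/2}.$$

The events $\{S=n\}$ and $\{S^*=n\}$ agree unless there is a cut, or a clash within the first $n$ steps. The first clash occurs at step $j\le\hat S$ with probability at most $(j/N)P(S^*\ge j)\le Cj^{1/2}/N$. The two probabilities thus differ by at most $Cn^{3/2}/N+P(\mathrm{cut})$, and the claim follows. ∎

We now follow the sequence of shocks. Modify the process so that a cut cascade restores the state before the mistake. It agrees with the true process until the first cut. Let $\tau$ be the first $t$ at which the state after $t$ shocks is not regular. Call a probability *negligible* if it is at most $e^{-b_\theta\ell}$ for some $b_\theta>0$. Since $T\le e^{\sqrt\ell}$, a union of $CNT$ events of uniformly negligible probability has probability tending to zero.

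**Lemma 5** *With probability tending to one, no cascade is cut and no slack exceeds $g^*$ at any $t\le\tau\wedge T$.*

*Proof.* The claim about cuts follows from Lemma 3(a). Fix a player $i$. A level shock to $i$ with $\xi\ge1-\rho L/M$ leaves her slack at most $\rho L$. Each shock is of this kind with probability at least $b/N$, so the probability that $N\ell$ consecutive shocks contain none is negligible.

Call a script of $i$ *extra* if it begins with her own mistake or is not her first in the cascade. Any other script changes nothing if $g_i\ge\rho L$. In an uncut cascade it otherwise leaves her slack below $\rho L+C\lambda\ell$, while an extra script adds at most $C\lambda\ell$.

Let $V$ be the number of her extra scripts following one shock at a regular state. The number of scripts she receives at steps is dominated by a binomial variable $U$ with parameters $n_*$ and $2/N$. We have $V\le1+U$ if she makes the mistake, which has probability at most $1/N$, and $V\le(U-1)^+$ otherwise. Hence

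$$Ee^V\le1+C/N+C(n_*/N)^2 .$$

By Markov's inequality, $N\ell$ consecutive shocks up to $\tau$ give her at most $C\ell(1+n_*^2/N)$ extra scripts, except with negligible probability. Take a union over players and blocks of shocks, and count from the start or from her last level shock of the above kind. By (1), for all $t\le\tau\wedge T$,

$$g_i\le\bar g+C\lambda\ell^2(1+n_*^2/N)=\bar g+o(1)<g^* . \qquad ∎$$

**Proof of Proposition 1** The condition $R_0<1$ implies $\rho L<M$. By Lemma 2, $R_N\le r_N(0)=R_0+o(1)$. Every state with slacks at most $g^*$ therefore has $\delta\ge b$ and is regular with $\theta=1$. By Lemma 5, with probability tending to one, $\tau>T$ and there are no cuts. The bounds follow from Lemma 3 and

$$P(S>n)\le P(\hat S>n)+P(\mathrm{cut}),\qquad |E[S\wedge N]-E\hat S|\le NP(\mathrm{cut}). \tag{5}$$

∎

**Proof of Proposition 2** Use the same construction, without cuts and without truncation at $\ell$. A player at rest with slack $g\le M$ who meets a deviation leaves at her first decision with probability $c(\rho L-g)$. In her script, each later decision returns her with probability at most $c(M-g)/m$. So

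$$E[K\wedge k]\ge f_k(g):=c(\rho L-g)\sum_{n<k}\big(1-c(M-g)/m\big)^n .$$

The continuous functions $f_k$ increase to $m(\rho L-g)/(M-g)\ge\rho L/M>1$, the limit being infinite at $g=M$. By compactness there are $k$ and $\zeta\in(0,1)$ with $f_k\ge1+2\zeta$ on $[0,M]$.

Redefine $K_n$ and $Z_n$ by counting only the first $k$ deviations of each script. The increment of $Z$ is $K_n-1$ without a clash, and is always at most $2k$ in absolute value. For $n\le pN$ with $p\le\zeta/(3k)$, its conditional mean is at least $2\zeta-3kp\ge\zeta$.

Let $z=\zeta/(4k^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $e^{-zZ_n}$ is a supermartingale until $Z$ reaches zero or $n$ reaches $\lfloor pN\rfloor$. As $Z_0\ge1$, zero is reached by then with probability at most $e^{-z}$. While $Z_n>0$, another step occurs almost surely. Taking also $p\le1-e^{-z}$ proves the result. ∎

**Proof of Proposition 3** There are three steps.

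*Step 1: The drift of $NR_N$.* At a regular state, a level shock to $i$ raises $NR_N$ by $r_N((1-\xi)g_i)-r_N(g_i)\in[0,C]$. Since $R_0>1$, we can choose $\zeta\in(0,\rho L/M)$ with $r(\zeta M)>1$. As $r_N$ is nonincreasing, the increase is at least

$$\mathbf 1\{\xi\ge1-\zeta\}\big(r_N(\zeta M)-r_N(g_i)\big).$$

Its mean is thus at least $P(\xi\ge1-\zeta)\,(r_N(\zeta M)-R_N)\ge b$.

A shock is a level shock with probability $1/2$ and a mistake with probability $m/(2m+2)$. By Lemma 3(c), the expected change $\mu$ in $NR_N$ from one shock satisfies

$$\mu\ge b-\frac{C\lambda\log N}\delta,\qquad\text{and}\qquad \mu\le C-\frac{b\lambda}\delta\quad\text{if }\delta\le\tfrac12 .$$

These constants do not depend on $\theta$. We can therefore fix a small $\theta$, a large $\theta'$ and some $b_0>0$ such that, at regular states,

$$\mu\le-b_0\ \text{ if }\delta\le2\theta\lambda,\qquad \mu\ge b_0\ \text{ if }\delta\ge\theta'\lambda\log N. \tag{6}$$

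*Step 2: Confinement.* We use an exponential drift argument, as in Hajek (1982). Suppose a process $X$ has increments bounded by $\Gamma$, and drift at most $-b_0$ in an interval of length $D>\Gamma$. Then $\exp(b_0X/\Gamma^2)$ is a supermartingale while $X$ is in the interval. Each entry from below therefore ends in an exit above with probability at most $\exp(-b_0(D-\Gamma)/\Gamma^2)$. For $D\ge\theta N\lambda$ this is negligible, because $N\lambda/\Gamma^2=N\lambda^3/\ell^5\gg\ell$.

Initially $\delta\ge\eta/2$ by Lemma 2(a). Apply the bound to $X=NR_N$, stopped at $\tau$, on the interval $\theta\lambda\le\delta\le2\theta\lambda$. There are at most $T$ entries, so with probability tending to one $\delta\ge\theta\lambda$ for all $t\le\tau\wedge T$. Together with Lemma 5, this shows that $\tau>T$ and no cascade is cut, with probability tending to one.

At regular states $NR_N\in[0,N]$, and its drift is at least $b_0$ until $\delta<\theta'\lambda\log N$. By Azuma's inequality, the probability of remaining regular without reaching this region for $\lceil2N/b_0\rceil$ shocks is at most $\exp(-bN/\Gamma^2)$, which tends to zero. Once the region is reached, apply the drift bound to $X=-NR_N$ on the interval $\theta'\lambda\log N\le\delta\le2\theta'\lambda\log N$. With probability tending to one, we obtain

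$$\theta\lambda\le\delta\le2\theta'\lambda\log N\qquad\text{for all }CN\le t\le T. \tag{7}$$

*Step 3: The cascade estimates.* Without cuts, the modified process is the true one and every cascade has size at most $n_*-1<N^{2\beta+\gamma}$. At a regular state satisfying (7), part (i) follows from Lemma 2(a). Part (ii) follows from Lemma 3(b) and (5), and part (iii) from Lemma 4. Part (iv) follows from Lemma 3(a) and (5), since $\lambda^2n\le\ell$ in the stated range. ∎

**Proof of Proposition 4** When $\rho<1$, the numbers $c\rho(1-\rho)^kL$ are all positive and sum to $cL<1$. Hence $1-e^{-cL}\le H(0)<cL$.

In a pure coordination game $L=M$, so $\rho L<M$ and $R_0=mH(0)/(cL)$. This is below one if $m=1$. If $m\ge2$, it is at least $2(1-e^{-1})>1$.

In a Stag Hunt, $m=1$, $L=1$ and $M=1-w$. Thus $R_0=(1-w_0)/(1-w)$, and $\rho L<M$ if and only if $w<1-\rho$. The bounds on $w_0$ follow from $c-c^2/2\le H(0)<c$. ∎
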